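# Minimax-Regret Treatment Choice over Time with Interval-Observed Outcomes

Claude

*Autonomous unpublished manuscript*

JEL classification: C44, C21, C73.

## Abstract

A decision maker allocates treatments to $T$ successive cohorts. Outcomes are reported only as intervals of bounded width, and their distribution may change arbitrarily between cohorts. For two treatments with combined width $H$, we show that minimax regret equals

$$-\frac{c^2}{2H}\log\Big(2\Phi\big(-H\sqrt T/c\big)\Big),\qquad c=1-\frac H2,$$

up to an absolute additive constant, for all $T$ and all $H$. We also give rules that attain this value. For any number of treatments, under a condition that covers all equal widths, minimax regret is $Tv+\Gamma\log T+O(1)$ with explicit $v$ and $\Gamma$. Neither coefficient changes when only the assigned treatment is observed. Not knowing the horizon is far more costly, since the logarithm becomes a cube root. With two treatments, the best horizon-free guarantee is $Ht/4+\big[\tfrac38(6\pi^2c^4/H)^{1/3}+o(1)\big]t^{1/3}$.

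## Introduction

Pavlov (2026) studies a single choice between two treatments, based on an i.i.d. sample of intervals that contain the outcomes. If the two width bounds sum to $H$, minimax regret tends to $H/4$ as the sample grows. His finite-sample solution is explicit for $H\ge1$ and implicit for $H<1$.

A program that records bracketed incomes or censored durations usually treats one cohort after another. Each decision rests on reports from earlier cohorts, which need not resemble the current one. The decision maker then faces an identification problem and a forecasting problem together. Repeating the one-period rule on the pooled data does not solve this problem: its regret can exceed the minimax value by an amount proportional to $T$.

This paper solves the multi-period problem, with no restriction on how cohorts differ. One might expect the value to be the identification cost $HT/4$ plus the usual learning cost of order $\sqrt T$. The two costs do not add in this way. We prove three results.

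1. With two treatments, a single closed form gives the value to within an absolute constant, for every horizon and for both narrow and wide intervals (Theorem 3.2).
2. With any number of treatments, we find the exact coefficient of the learning cost, which is logarithmic (Theorem 4.2). The coefficient is the same when each period yields just one report, from the treatment actually assigned (Theorem 4.3).
3. When the horizon is unknown, the learning cost has exact order $t^{1/3}$. With two treatments we find its sharp constant (Theorem 5.1).

## Related literature

The report model, and the enlargement of reports to maximal width, are due to Pavlov (2026), who builds on Stoye (2009). Manski (2007) and Stoye (2007a) solve one-period problems with known identified sets. Stoye (2007b, 2012), Yata (2023), and Montiel Olea, Qiu, and Stoye (2026a, 2026b) add sampling uncertainty to a single binary decision. Manski (2009) considers successive cohorts and proposes the adaptive minimax-regret criterion, which solves a one-period problem for each cohort in turn. We instead minimize maximal regret over the whole horizon.

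With exact outcomes, our problem is prediction with expert advice. For two treatments its value is asymptotically $\sqrt{T/(2\pi)}$ (Cover, 1966). Harvey, Liaw, Perkins, and Randhawa (2020) show that an unknown horizon raises this to about $0.653\sqrt t$, a constant factor.

With interval outcomes, the problem is a game of partial monitoring. The classification of Bartók et al. (2014) calls such games hopeless and records only that their regret is linear. Work on these games has mainly replaced regret by a weaker benchmark (Rustichini, 1999; Lattimore, 2022). We keep the ordinary benchmark. Approachability (Blackwell, 1956) would give our leading term with an $O(\sqrt T)$ remainder, which is larger than the second-order terms determined here.

Several tools are borrowed. We use differential equations to build potentials, as do Drenska and Kohn (2020) and Harvey et al. (2020). The latter also allocate by a centered difference of the potential. Penalized-leader rules and inverse-probability weighting are standard (Cesa-Bianchi and Lugosi, 2006). Logarithmic second-order terms occur in repeated games with incomplete information (Zamir, 1972). The barrier calculation behind our cube-root constant parallels that of Jaffuel (2012) for branching random walks.

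## 1 Formulation

There are $K\ge2$ treatments, with width bounds $h=(h_1,\dots,h_K)\in[0,1]^K$. A state is a joint distribution of outcomes and reports satisfying

$$0\le L_i\le Y_i\le U_i\le1,\qquad U_i-L_i\le h_i,\qquad i=1,\dots,K. \tag{1.1}$$

Nature fixes an arbitrary sequence of states $s=(s_1,s_2,\dots)$. Let $\mu_t\in[0,1]^K$ be the vector of mean outcomes under $s_t$.

The decision maker gives cohort $t$ an allocation $\delta_t$ in the probability simplex $\Delta\subset\mathbb R^K$. She then observes $N_i\ge1$ reports on each treatment $i$, drawn from $s_t$. Samples from different cohorts are independent. A rule $\delta$ makes each $\delta_t$ a measurable function of the earlier samples. Section 4.2 considers a design in which only the assigned treatment is observed.

Regret is measured against the best single treatment for the first $T$ cohorts:

$$R_T(\delta,s)=\max_i\ \mathbb E_s\sum_{t=1}^T(\mu_{t,i}-\delta_t\cdot\mu_t),\qquad V_T(h)=\inf_\delta\sup_sR_T(\delta,s). \tag{1.2}$$

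Rules may depend on $T$, except in Section 5. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

## 2 Reduction to canonical reports

Following Pavlov (2026), enlarge each report on treatment $i$ to an interval of width exactly $h_i$ inside $[0,1]$. For definiteness, take its lower endpoint to be $\min\{L_i,1-h_i\}$. We call its midpoint minus $1/2$ the *centered midpoint*. Vectors of centered midpoints lie in

$$\mathcal M=\prod_i\Big[-\frac{1-h_i}2,\ \frac{1-h_i}2\Big].$$

Given $m\in\mathcal M$, the largest possible loss of an allocation $\delta$ relative to treatment $i$ is

$$r_i(\delta,m)=\sum_{j\ne i}\delta_j\Big(m_i-m_j+\frac{h_i+h_j}2\Big). \tag{2.1}$$

In the *canonical game*, a strategy chooses $\delta_t$ as a measurable function of $m_1,\dots,m_{t-1}\in\mathcal M$. Put $x_t=\sum_{k\le t}r(\delta_k,m_k)$.

**Lemma 2.1** (Canonical equivalence).

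*(a) Apply a canonical strategy to the cohort averages of the centered midpoints. The resulting rule satisfies $\sup_sR_t\le\sup_{m_1,\dots,m_t}\max_ix_{t,i}$ for every $t$.*

*(b) Every rule induces a canonical strategy with $\sup_{m_1,\dots,m_t}\max_ix_{t,i}\le\sup_sR_t$ for every $t$.*

**Comments.**

1. The value $V_T(h)$ does not depend on the sample sizes $N_i$.

2. A canonical strategy is deterministic. Any sequence of responses to it can therefore be computed in advance and used as a fixed sequence by nature.

3. One form of the misreporting extension proposed by Pavlov (2026) is covered. Suppose that, conditional on its report, an outcome lies outside the interval with probability at most $\epsilon<1$. Its conditional mean then ranges exactly over $[(1-\epsilon)L,(1-\epsilon)U+\epsilon]$. The proof of the lemma uses only means. So all results below hold with $h_i+\epsilon(1-h_i)$ in place of $h_i$.

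## 3 Two treatments: a closed form for all widths

Let $K=2$, $H=h_1+h_2<2$ and $c=1-H/2$. Define

$$\rho=\frac H{2c},\qquad f_t=\delta_{t,1}-\delta_{t,2},\qquad \xi_t=\frac{m_{t,1}-m_{t,2}}c .$$

Both $f_t$ and $\xi_t$ range over $[-1,1]$. From (2.1), $r_1-r_2=c(\xi-\rho f)$ and $r_1+r_2=H/2-cf\xi$. Hence

$$\max_ix_{t,i}=\frac{Ht}4+\frac c2\,\mathcal G_t, \tag{3.1}$$

where

$$\mathcal G_t=|X_t|-\sum_{k\le t}f_k\xi_k,\qquad X_t=\sum_{k\le t}(\xi_k-\rho f_k). \tag{3.2}$$

We call (3.2) the *scalar game*. Note that $H\le1$ if and only if $\rho\le1$.

For a convex, 1-Lipschitz function $u$, let $Du(y)=\frac12[u(y+1)-u(y-1)]$. This function is continuous and nondecreasing, with values in $[-1,1]$. So for each $x$ the equation

$$y+\rho\,Du(y)=x \tag{3.3}$$

has a unique solution $y$. Define $\mathsf Su(x)=\frac12[u(y+1)+u(y-1)]$.

**Lemma 3.1** (Exact recursion). *Let $0\le\rho\le1$, and let $u,x,y$ be as above.*

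*(a) For $f=Du(y)$ and every $\xi\in[-1,1]$, we have $u(x+\xi-\rho f)-f\xi\le\mathsf Su(x)$.*

*(b) For every real $f$, some $\xi\in\{-1,1\}$ gives $u(x+\xi-\rho f)-f\xi\ge\mathsf Su(x)$.*

*(c) For $H\le1$, the minimax value is exactly $V_T(h)=HT/4+\frac c2(\mathsf S^T|\cdot|)(0)$.*

The next theorem replaces this recursion by a formula. For a standard normal $Z$, let

$$w(\tau,x)=-\frac1{2\rho}\log\mathbb E\exp\big(-2\rho|x+\sqrt\tau Z|\big), \tag{3.4}$$

with $w(\tau,x)=\mathbb E|x+\sqrt\tau Z|$ when $\rho=0$.

**Theorem 3.2** (Minimax regret for all widths and horizons). *Define*

$$\boxed{\ \mathcal V(T,H)=-\frac{c^2}{2H}\log\Big(2\Phi\Big(-\frac{H\sqrt T}c\Big)\Big)\ } \tag{3.5}$$

*and extend it continuously by $\mathcal V(T,0)=\sqrt{T/(2\pi)}$ and $\mathcal V(T,2)=T/2$. There is an absolute constant $C$ such that, for all $T\ge1$ and all $h_1,h_2\in[0,1]$,*

$$|V_T(h)-\mathcal V(T,H)|\le C .$$

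*For $H\le1$, the following rule has maximal regret at most $\mathcal V(T,H)+C$. In period $t$, put $n=T-t$ and $u=w(n-n^{1/4},\cdot)$. Solve (3.3) with $x=X_{t-1}$, and assign treatment 1 with probability $\frac12[1+Du(y)]$. For $1<H<2$, the rule (4.4) below has the same guarantee.*

**Comments.**

1. At $H=0$ the formula gives Cover's value. For fixed $0<H<2$ it gives
$$V_T(h)=\frac{HT}4+\frac{c^2}{4H}\log T+O(1).$$
It also describes the whole transition between these cases, which occurs when $H$ is of order $T^{-1/2}$.

2. The reason that $\sqrt T$ disappears is visible in (3.2). The variable $X_t$ measures the gap between the worst-case regrets relative to the two treatments. With exact outcomes, the decision maker cannot affect this gap. With intervals, she can reduce it by tilting her allocation. Closing a small gap $X$ over $n$ remaining periods costs about $X^2/(4\rho n)$. Each new report therefore costs about $1/(4\rho n)$, and these costs sum to a logarithm.

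3. Let $\tau=n-n^{1/4}$, $a=2\rho\sqrt\tau$, and let $\Lambda=\phi/(1-\Phi)$ be the normal hazard rate. Up to $O(1/\tau)$, the probability of treatment 1 is
$$\frac{\Lambda(a+y/\sqrt\tau)}{\Lambda(a+y/\sqrt\tau)+\Lambda(a-y/\sqrt\tau)}.$$
This has the form of Manski's one-period fractional rule, with the positive part replaced by $\Lambda$.

4. Applying the one-period plug-in rule to the pooled past reports is not optimal even to first order. Let $T$ be even. Suppose $m_{t,1}-m_{t,2}$ is zero in the first half of the horizon and equals $\epsilon\in(0,\min\{c,H/4\}]$ in the second. That rule assigns treatment 1 with probability $1/2$ in the first half and at most $1/2+\epsilon/(2H)$ in the second. By (2.1), its maximal regret is at least $HT/4+\epsilon T/16$.

## 4 Any number of treatments

We maintain the following assumption in Sections 4 and 5.

**Assumption 1.** Not all $h_i$ equal 1. Either $K=2$ and $H>0$, or all $h_i$ are positive and

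$$\lambda:=\frac{K-2}{\sum_j1/h_j}<\min_ih_i .$$

The inequality holds for any three positive widths, and for any number of equal positive widths. Define

$$q_i^*=\frac12\Big(1-\frac\lambda{h_i}\Big),\qquad v=\sum_ih_iq_i^*(1-q_i^*), \tag{4.1}$$

with $\lambda=0$ and $q^*=(\frac12,\frac12)$ when $K=2$. The inequality says that the allocation $q^*$ uses every treatment.

Equip the space of vectors whose coordinates sum to zero with the inner product $\langle g,d\rangle=\sum_ih_ig_id_i$ and the corresponding norm. Let $\mathcal C=\Delta-q^*$, and let $\Pi$ be the projection onto $\mathcal C$. Let $b_->0$ be the radius of the largest ball centered at $0$ inside $\mathcal C$, and let $b_+=\max_{g\in\mathcal C}\|g\|$.

For $m\in\mathbb R^K$, let $m^\sharp$ be the zero-sum vector satisfying $\langle m^\sharp,d\rangle=m\cdot d$ for all zero-sum $d$. With positive widths, $\|m^\sharp\|^2=\min_a\sum_i(m_i-a)^2/h_i$. Put

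$$\sigma=\max_{m\in\mathcal M}\|m^\sharp\|>0 .$$

For $K=2$, these quantities are $v=H/4$, $\sigma^2=c^2/H$ and $b_-=b_+=\sqrt H/2$.

Finally, in the canonical game write

$$d_t=\delta_t-q^*,\qquad z_t=m_t^\sharp,\qquad y_t=\sum_{k\le t}(z_k-d_k).$$

**Lemma 4.1** (Excess regret).

*(a) For $g,d\in\mathcal C$,*

$$(q^*+g)\cdot r(q^*+d,m)=v+\langle g,m^\sharp-d\rangle-\langle d,m^\sharp\rangle. \tag{4.2}$$

*Consequently $\max_ix_{t,i}=tv+\mathcal E_t$, where*

$$\mathcal E_t=\max_{g\in\mathcal C}\langle g,y_t\rangle-\sum_{k\le t}\langle d_k,z_k\rangle. \tag{4.3}$$

*(b) Let $0<b\le b_-$, and let $m^*\in\mathcal M$ attain $\sigma$. Against sequences $m_t=\xi_tm^*$, every canonical strategy induces a strategy in the scalar game with $\rho=b/\sigma$ and $|f_t|\le b_+/b$, such that $\mathcal E_t\ge b\sigma\,\mathcal G_t$ for all $t$.*

### 4.1 The minimax value

**Theorem 4.2** (Minimax regret with $K$ treatments). *As $T\to\infty$,*

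$$\boxed{\ V_T(h)=Tv+\frac{\sigma^2}4\log T+O(1).\ }$$

*For every $T$, the rule*

$$\delta_t=q^*+\Pi\Big(\frac{y_{t-1}}{2(T-t)+1}\Big) \tag{4.4}$$

*has maximal regret at most $Tv+\frac{\sigma^2}4(1+\log T)+2b_+\sigma$.*

**Comments.**

1. If every width equals $h\in(0,1)$, then
$$v=h\Big(1-\frac1K\Big),\qquad \frac{\sigma^2}4=\frac{(1-h)^2}{16h}\Big(K-\frac{\mathbf 1\{K\text{ odd}\}}K\Big).$$

2. A plug-in rule divides the accumulated evidence by the time elapsed. The rule (4.4) first subtracts the tilts already made, and then scales by the time remaining.

### 4.2 Reports on the assigned treatment only

Suppose now that in period $t$ the decision maker draws one treatment $A_t$ from $\delta_t$ and sees a single report on that treatment. Let $V_T^{\mathrm b}(h)$ be the minimax value of (1.2) under this bandit design.

**Theorem 4.3** (Bandit design). *As $T\to\infty$,*

$$V_T^{\mathrm b}(h)=Tv+\Big(\frac{\sigma^2}4+o(1)\Big)\log T .$$

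**Comment.** Inverse-probability weighting inflates the variance of the reports, so a direct application of Theorem 4.2's argument would generally give a larger coefficient. The proof avoids this loss. While the allocation stays near $q^*$, the rule is linear in the reports, and the extra noise has no effect on expected welfare. If nature pushes the allocation away from $q^*$, it gives up more regret than the noise can add.

## 5 Unknown horizon

Now a single rule must serve every horizon. Define

$$\gamma^*(h)=\inf_\delta\ \limsup_{t\to\infty}\ \frac{\sup_sR_t(\delta,s)-tv}{t^{1/3}},$$

where the infimum is over rules for the design of Section 1 that do not depend on the horizon.

To describe our rule, put

$$\epsilon_t=t^{-1/6},\qquad \eta_t=\Big(\frac{\pi\sigma^2b_+}{24\,t}\Big)^{1/3}.$$

Define a penalty $P_t$ by $P_t(0)=0$ and

$$P_t'(a)=\frac{(1+\epsilon_t)\sigma^2}{2\eta_t}\arctan\frac a{\eta_t}+\frac{11a}{\epsilon_t}.$$

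The rule is

$$\delta_t=q^*+\arg\max_{g\in\mathcal C}\big\{\langle g,y_{t-1}\rangle-P_t(\|g\|)\big\}. \tag{5.1}$$

**Theorem 5.1** (Cube-root law). *Let $\gamma(b)=\frac34(3\pi^2\sigma^4b^2)^{1/3}$. Then*

$$0<\gamma(b_-)\le\gamma^*(h)\le\gamma(b_+),$$

*and the rule (5.1) satisfies $\sup_sR_t\le tv+\gamma(b_+)t^{1/3}+O(t^{1/6})$. In particular, for two treatments and $0<H<2$,*

$$\boxed{\ \gamma^*(h)=\frac38\Big(\frac{6\pi^2(1-H/2)^4}H\Big)^{1/3},\ }$$

*and (5.1) attains this constant.*

**Comments.**

1. With exact outcomes, not knowing the horizon multiplies the cost of learning by a constant. With interval outcomes it changes the order of that cost, from $\log t$ to $t^{1/3}$.

2. For intuition, note that the decision maker can no longer postpone closing the gap $X_t$. Keeping it within $[-L,L]$ costs order $L^{-2}$ per period, and she loses order $L$ if the program stops while the gap is open. Balancing $t/L^2$ against $L$ gives the cube root.

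## Conclusion

With two treatments, the multi-period version of Pavlov's problem has one solution formula for all widths and horizons, accurate to an absolute constant. For fixed positive widths, learning adds only a logarithmic term to the identification cost, even when cohorts change arbitrarily. Under Assumption 1, neither the size of each cohort's sample nor the observation of unassigned treatments affects the coefficient of that term. Knowledge of the horizon affects its order.

These results do not give a closed form for the one-period problem with $H<1$. We also leave open the exact value of $\gamma^*(h)$ for $K\ge3$, and the second-order terms for widths that violate Assumption 1.

## A Proofs

### A.1 Reduction to canonical reports

**Proof of Lemma 2.1.** (a) Let $m_t\in\mathcal M$ be the vector of sample averages of the centered midpoints, and let $\bar m_t=\mathbb Em_t$. Each enlarged report contains its outcome, so $|\mu_{t,i}-\frac12-\bar m_{t,i}|\le h_i/2$. Therefore

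$$\mu_{t,i}-\delta_t\cdot\mu_t=\sum_{j\ne i}\delta_{t,j}(\mu_{t,i}-\mu_{t,j})\le r_i(\delta_t,\bar m_t). \tag{A.1}$$

The function $r$ is affine in $m$, and $\delta_t$ is independent of $m_t$. Hence $\mathbb Er(\delta_t,\bar m_t)=\mathbb Er(\delta_t,m_t)$. Summing gives $R_t\le\max_i\mathbb Ex_{t,i}$, which proves (a).

(b) Given $m_1,m_2,\dots$, let every report on treatment $j$ in cohort $k$ be the interval of width $h_j$ with centered midpoint $m_{k,j}$. The rule's expected allocation in period $k$ depends only on $m_1,\dots,m_{k-1}$. This defines a canonical strategy.

Fix $i$. Put $Y_i$ at its upper endpoint and all other outcomes at their lower endpoints. The reports do not change, and the expected loss relative to treatment $i$ over the first $t$ periods is exactly $x_{t,i}$. □

The proof of (b) also applies to the bandit design. Thus $V_T^{\mathrm b}(h)\ge V_T(h)$.

### A.2 Two treatments

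**Proof of Lemma 3.1.** Let $f_0=Du(y)$, so that $x-\rho f_0=y$. The function $\xi\mapsto u(y+\xi)-f_0\xi$ is convex and equals $\mathsf Su(x)$ at both $\xi=1$ and $\xi=-1$. This proves (a).

For another value $f$, choose $\xi\in\{-1,1\}$ with $-(f-f_0)\xi=|f-f_0|$. Since $u$ is 1-Lipschitz,

$$u(x+\xi-\rho f)-f\xi\ge\mathsf Su(x)+(1-\rho)|f-f_0|.$$

This proves (b).

Thus $\mathsf Su(x)=\min_{|f|\le1}\max_{|\xi|\le1}[u(x+\xi-\rho f)-f\xi]$. The inner maximum is jointly convex in $(x,f)$ and 1-Lipschitz in $x$. So $\mathsf Su$ is again convex and 1-Lipschitz. Backward induction, (3.1) and Lemma 2.1 give (c). □

In the next three results $0\le\rho\le1$, and all constants, including those in $O(\cdot)$, are absolute. For $\rho>0$, the function $e^{-2\rho w}$ solves the heat equation (this is the Cole–Hopf transformation). Hence

$$w_\tau=\tfrac12w_{xx}-\rho w_x^2,\qquad w(0,x)=|x|. \tag{A.2}$$

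The same equation holds for $\rho=0$. Jensen's inequality and the bounds $|x+\sqrt\tau Z|\ge\pm(x+\sqrt\tau Z)$ give

$$|x|-\rho\tau\le w(\tau,x)\le|x|+\sqrt\tau. \tag{A.3}$$

**Lemma A.1** (Derivative bounds). *The function $w(\tau,\cdot)$ is even, convex and 1-Lipschitz. For $\tau>0$ and $\beta=1/(\sqrt\tau+\rho\tau)$,*

$$|\partial_x^jw(\tau,x)|\le C\beta\,\tau^{1-j/2},\qquad j=2,3,4.$$

*Proof.* Evenness is clear. Write $w(\tau,x)=\sqrt\tau\,\omega(x/\sqrt\tau)$ and $a=2\rho\sqrt\tau$. Let $Y$ have density proportional to $\exp(\theta y-y^2/2-a|y|)$. Differentiating (3.4) gives $\omega'(\theta)=\mathbb E\operatorname{sign}Y$.

These densities form an exponential family in $\theta$. So $\omega^{(j)}(\theta)$ is the joint cumulant of $\operatorname{sign}Y$ and $j-1$ copies of $Y$. In particular, $|\omega'|\le1$ and $\omega''\ge0$. Also,

$$a\,\omega(\theta)=\frac{\theta^2}2-\log\int e^{\theta y-y^2/2-a|y|}\,dy+\text{constant}.$$

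Hence $a\,\omega^{(j)}=\mathbf 1\{j=2\}-\kappa_j(Y)$ for $j\ge2$, where $\kappa_j$ is the $j$th cumulant.

We use Theorem 5.1 of Brascamp and Lieb (1976): if the density of $Y$ is the standard normal density times a log-concave function, then $\mathbb E|Y-\mathbb EY|^p\le\mathbb E|Z|^p$ for all $p\ge1$. It follows that all the cumulants above, of orders 2 to 4, are bounded by an absolute constant. Thus $|\omega^{(j)}|\le C/(1+a)$, and rescaling gives the claim. □

**Lemma A.2** (One-period error). *Let $\tau\ge1$, $\theta\in[0,2]$ and $u=w(\tau,\cdot)$. Let $y$ solve (3.3), and put $p=u'(y)$. Then*

$$w(\tau+\theta,x)-\mathsf Su(x)=(\theta-1)\big(\tfrac12u''(y)-\rho p^2\big)+O\big(\tau^{-3/2}+\rho p^2/\tau\big).$$

*Proof.* Put $\varepsilon=\beta\tau^{-1/2}$ and $e=\tau^{-3/2}+\rho p^2/\tau$. We use the inequalities

$$\rho\beta\le\tau^{-1},\qquad \beta\le\tau^{-1/2},\qquad \varepsilon\le1,\qquad \rho\varepsilon\le\tau^{-3/2}.$$

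Let $f=Du(y)$. Taylor's theorem and Lemma A.1 give

$$f=p+O(\varepsilon),\qquad \mathsf Su(x)=u(y)+\tfrac12u''(y)+O(\tau^{-3/2}). \tag{A.4}$$

Since $x=y+\rho f$, they also give

$$u(x)=u(y)+\rho fp+O(\rho^2f^2\beta)=u(y)+\rho p^2+O(e), \tag{A.5}$$

$$u'(x)=p+O(\varepsilon+|p|/\tau),\qquad u''(x)=u''(y)+O(\tau^{-3/2}).$$

The bounds of Lemma A.1 decrease in time, so they hold throughout $[\tau,\tau+2]$ with their values at $\tau$. Differentiating (A.2) on this interval yields

$$w_{x\tau}=\tfrac12w_{xxx}-2\rho w_xw_{xx}=O(\varepsilon+|w_x|/\tau),$$

$$w_{xx\tau}=\tfrac12w_{xxxx}-2\rho w_{xx}^2-2\rho w_xw_{xxx}=O(\tau^{-3/2}).$$

Let $\tau'\in[\tau,\tau+2]$. By Gronwall's inequality, $w_x(\tau',x)=p+O(\varepsilon+|p|/\tau)$. Also $w_{xx}(\tau',x)=u''(y)+O(\tau^{-3/2})$. Substituting in (A.2),

$$w_\tau(\tau',x)=\tfrac12u''(y)-\rho p^2+O(e).$$

Integrate over $[\tau,\tau+\theta]$, add (A.5), and subtract the expression for $\mathsf Su(x)$ in (A.4). □

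The error $\rho p^2/\tau$ need not be summable over periods. We absorb it by running the clock slightly slow for the upper bound and slightly fast for the lower bound.

**Proposition A.3** (Value of the scalar game). *The strategy described in Theorem 3.2 guarantees $\mathcal G_T\le w(T,0)+C$. Against any strategy with real values $f_t$, some sequence $\xi\in\{-1,1\}^T$ gives $\mathcal G_T\ge w(T,0)-C$.*

*Proof.* Put $\tau_n^\pm=n\pm n^{1/4}$ and $u_n^\pm=w(\tau_n^\pm,\cdot)$. We claim that, for all $n\ge0$,

$$\mathsf Su_n^-\le u_{n+1}^-+C(n+1)^{-5/4},\qquad \mathsf Su_n^+\ge u_{n+1}^+-C(n+1)^{-5/4}. \tag{A.6}$$

Apply Lemma A.2 with $\theta=1\pm\nu_n$, where $\nu_n=(n+1)^{1/4}-n^{1/4}$ has exact order $n^{-3/4}$. For $n$ above an absolute $n_0$, the term $\nu_n\rho p^2$ dominates the error $O(\rho p^2/\tau_n^\pm)$. It has the required sign in both inequalities. The remaining terms are $O(\nu_nn^{-1/2}+n^{-3/2})=O(n^{-5/4})$. For $n\le n_0$, (A.6) follows from (A.3) and $|\mathsf Su-u|\le2$.

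With $n=T-t$, Lemma 3.1(a) and (A.6) show that the stated strategy satisfies

$$u_n^-(X_t)-f_t\xi_t\le u_{n+1}^-(X_{t-1})+C(n+1)^{-5/4}.$$

Since $u_0^-=|\cdot|$, summing over $t$ gives $\mathcal G_T\le w(\tau_T^-,0)+C$. In the same way, Lemma 3.1(b) lets nature force $\mathcal G_T\ge w(\tau_T^+,0)-C$.

Finally, $0\le w_\tau(\tau,0)=\frac12w_{xx}(\tau,0)\le C\tau^{-1/2}$. Hence $|w(\tau_T^\pm,0)-w(T,0)|\le C$. □

The identity $\mathbb Ee^{-a|Z|}=2e^{a^2/2}\Phi(-a)$ gives

$$w(T,0)=-\rho T-\frac1{2\rho}\log\big(2\Phi(-2\rho\sqrt T)\big). \tag{A.7}$$

The usual normal tail bounds give, uniformly in $a\ge1$,

$$-\log(2\Phi(-a))=\frac{a^2}2+\log a+O(1). \tag{A.8}$$

So, for each fixed $\rho>0$,

$$w(T,0)=\frac{\log T}{4\rho}+O(1). \tag{A.9}$$

**Proof of Theorem 3.2.** Suppose $H\le1$. By (A.7), $HT/4+\frac c2w(T,0)=\mathcal V(T,H)$, and the same identity is immediate at $H=0$. The result follows from Proposition A.3, (3.1) and Lemma 2.1.

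Suppose $1<H<2$. We use Lemma 4.1 and the upper bound of Theorem 4.2, whose proofs do not depend on the present theorem. Here $\sigma^2=c^2/H\le1/4$ and $2b_+\sigma=c$. So (4.4) has maximal regret at most $HT/4+\frac{c^2}{4H}\log T+1$.

Since $\sigma\le\sqrt H/2=b_-$, Lemma 4.1(b) applies with $b=\sigma$, and hence with $\rho=1$. Proposition A.3 and (A.9) then give

$$V_T(h)\ge\frac{HT}4+\frac{c^2}{4H}\log T-C$$

with $C$ absolute. By (A.8),

$$\mathcal V(T,H)=\frac{HT}4+\frac{c^2}{4H}\log T+\frac{c^2}{2H}\Big(\log\frac Hc+O(1)\Big).$$

The last term is bounded uniformly over $1<H<2$, which settles this case.

If $H=2$, then $r_1+r_2=1$. Equal randomization is optimal, and $V_T(h)=T/2$. □

### A.3 Any number of treatments

**Proof of Lemma 4.1.** (a) For $q,\delta\in\Delta$, equation (2.1) gives

$$q\cdot r(\delta,m)=(q-\delta)\cdot m+\sum_ih_i\Big(\frac{q_i+\delta_i}2-q_i\delta_i\Big).$$

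Substitute $q=q^*+g$ and $\delta=q^*+d$. The sum becomes

$$v+\sum_ih_i\big(\tfrac12-q_i^*\big)(g_i+d_i)-\langle g,d\rangle .$$

The middle term vanishes, because $h_i(\frac12-q_i^*)=\lambda/2$ for every $i$. This proves (4.2). Summing over periods and maximizing over $g$ gives (4.3).

(b) Put $e=(m^*)^\sharp/\sigma$ and $f_t=\langle d_t,e\rangle/b$. Then $\langle be,y_t\rangle=b\sigma X_t$ and $\langle d_t,z_t\rangle=b\sigma f_t\xi_t$. Both $be$ and $-be$ lie in $\mathcal C$, so (4.3) gives the claim. □

The next lemma includes a parameter $\alpha$ that is needed for the bandit design.

**Lemma A.4** (One-period inequality). *Let $0<\alpha\le1$ and*

$$\Psi_n(y)=\max_{g\in\mathcal C}\{\langle g,y\rangle-\alpha n\|g\|^2\},\qquad d=\Pi\Big(\frac y{2\alpha n+1}\Big).$$

*For every zero-sum vector $z$,*

$$\Psi_n(y+z-d)-\langle d,z\rangle\le\Psi_{n+1}(y)-(1-\alpha)\|d\|^2+e_n(z),$$

*where $e_n(z)=\|z\|^2/(4\alpha n)$ for $n\ge1$ and $e_0(z)=2b_+\|z\|$.*

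*Proof.* The point $d$ maximizes $Q(g)=\langle g,y\rangle-(\alpha n+\frac12)\|g\|^2$ over $\mathcal C$. Hence $Q(g)\le Q(d)-(\alpha n+\frac12)\|g-d\|^2$ for all $g\in\mathcal C$. Therefore

$$\begin{aligned}
&\langle g,y+z-d\rangle-\alpha n\|g\|^2-\langle d,z\rangle\\
&\quad=Q(g)+\tfrac12\|g-d\|^2-\tfrac12\|d\|^2+\langle g-d,z\rangle\\
&\quad\le\big[\langle d,y\rangle-(\alpha n+1)\|d\|^2\big]+\big[\langle g-d,z\rangle-\alpha n\|g-d\|^2\big].
\end{aligned}$$

The first bracket is at most $\Psi_{n+1}(y)-(1-\alpha)\|d\|^2$. The second is at most $e_n(z)$. □

**Proof of Theorem 4.2.** Apply Lemma A.4 with $\alpha=1$ and $n=T-t$, and sum over $t$. Since $\Psi_T(0)=0$ and $\|z_t\|\le\sigma$, the rule (4.4) satisfies

$$\mathcal E_T\le\frac{\sigma^2}4\sum_{n=1}^{T-1}\frac1n+2b_+\sigma .$$

For the lower bound, take $b=\min\{b_-,\sigma\}$ in Lemma 4.1(b), so that $\rho=b/\sigma\le1$. By Proposition A.3 and (A.9), nature can force

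$$\mathcal E_T\ge b\sigma\Big(\frac{\log T}{4\rho}-O(1)\Big)=\frac{\sigma^2}4\log T-O(1).$$

Lemma 2.1 transfers both bounds to the original problem. □

### A.4 Reports on the assigned treatment only

**Proof of Theorem 4.3.** The lower bound follows from $V_T^{\mathrm b}\ge V_T$. For the upper bound, fix $\alpha\in(0,1)$. It suffices to construct a rule with maximal regret at most

$$Tv+\frac{\sigma^2}{4\alpha}\log T+C. \tag{A.10}$$

In this proof, constants depend only on $h$ and $\alpha$. We always write $n=T-t$.

*Part 1: The rule.* Put $b=b_-/2$ and $\kappa=\min\{\frac12,(1-\alpha)b^2\}$. Starting from $y_0=0$, let

$$d_t=\Pi\Big(\frac{y_{t-1}}{2\alpha n+1}\Big),\qquad
\delta_t=\begin{cases}q^*+d_t,&\|d_t\|\le b,\\ q^*+(1-\kappa)d_t,&\|d_t\|>b.\end{cases}$$

In the first case $q^*+2d_t\in\Delta$, so $\delta_t\ge q^*/2$ coordinatewise. In both cases, then, $\delta_t\ge\kappa q^*$.

Let $M_t$ be the centered midpoint of the observed report. Put

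$$\hat m_{t,j}=\frac{\mathbf 1\{A_t=j\}M_t}{\delta_{t,j}},\qquad z_t=\hat m_t^\sharp,\qquad y_t=y_{t-1}+z_t-d_t .$$

Then $\|z_t\|\le C$. Given the past, $z_t$ has a nonrandom mean $\bar z_t$, with $\|\bar z_t\|\le\sigma$.

Fix the state sequence and a treatment $i$. Let $g$ be the corresponding vertex of $\mathcal C$, and define the affine function

$$\ell_t(d)=\langle g,\bar z_t-d\rangle-\langle d,\bar z_t\rangle .$$

Outcomes lie in $[0,1]$, so shrinking the allocation toward $q^*$ changes welfare by at most $\kappa$. By (A.1) and (4.2), the expected loss relative to $i$ is at most $Tv+\sum_tJ_t$, where

$$J_t=\mathbb E\big[\ell_t(d_t)+\kappa\mathbf 1\{\|d_t\|>b\}\big].$$

Let $(\bar y_t,\bar d_t)$ follow the same recursion as $(y_t,d_t)$, with $\bar z_t$ in place of $z_t$. These sequences are nonrandom. Let $t^*$ be the first period with $\|\bar d_t\|>b/2$, or $T$ if there is none. Put $N=T-t^*+1$.

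*Part 2: Periods before $t^*$.* Define $\zeta_0=0$ and

$$\zeta_t=\Big(1-\frac1{2\alpha n+1}\Big)\zeta_{t-1}+z_t-\bar z_t .$$

Then $\zeta_{t-1}$ is a sum of the bounded martingale differences $z_k-\bar z_k$, $k<t$, with nonrandom weights

$$\prod_{l=n+1}^{T-k-1}\Big(1-\frac1{2\alpha l+1}\Big)\le\Big(\frac{2\alpha(n+1)+1}{2\alpha(T-k)+1}\Big)^{1/(2\alpha)}.$$

Because $\alpha<1$, the squared weights sum to at most $C(n+1)$. Hence $\mathbb E\zeta_{t-1}=0$ and $\mathbb E\|\zeta_{t-1}\|^2\le C(n+1)$.

Let $S$ be the first period $t$ with $\|\zeta_{t-1}\|>\frac b2(2\alpha n+1)$, or $\infty$ if there is none. The Azuma–Hoeffding inequality in each coordinate, followed by a union bound over periods, gives

$$\mathbb P(S\le t)\le Ce^{-n/C}. \tag{A.11}$$

For $t<t^*$, the point $\bar d_t$ is interior to $\mathcal C$, so $\bar d_t=\bar y_{t-1}/(2\alpha n+1)$. Induction now shows that, for $t<\min\{S,t^*\}$,

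$$d_t=\bar d_t+\frac{\zeta_{t-1}}{2\alpha n+1},\qquad \|d_t\|\le b,\qquad y_t=\bar y_t+\zeta_t .$$

For $t<t^*$, the vector $d_t-\bar d_t-\zeta_{t-1}/(2\alpha n+1)$ therefore vanishes outside $\{S\le t\}$. It also has bounded second moment. Since $\ell_t$ is affine and $\mathbb E\zeta_{t-1}=0$, Cauchy–Schwarz and (A.11) give $J_t\le\ell_t(\bar d_t)+Ce^{-n/C}$. Summing,

$$\sum_{t<t^*}J_t\le\langle g,\bar y_{t^*-1}\rangle-\sum_{t<t^*}\langle\bar d_t,\bar z_t\rangle+C. \tag{A.12}$$

On $\{S\ge t^*\}$, the difference $y_{t^*-1}-\bar y_{t^*-1}$ equals $\zeta_{t^*-1}$. On $\{S=k\}$ with $k<t^*$, its norm is at most $\|\zeta_{k-1}\|+C(T-k)$. By Cauchy–Schwarz and (A.11), the latter events together contribute a bounded amount to its expectation. Thus

$$\mathbb E\|y_{t^*-1}-\bar y_{t^*-1}\|\le C\sqrt N. \tag{A.13}$$

*Part 3: The remaining periods.* Sum Lemma A.4 along each sample path over $t\ge t^*$. Use $\Psi_0(y_T)\ge\langle g,y_T\rangle$ and $\kappa\mathbf 1\{\|d_t\|>b\}\le(1-\alpha)\|d_t\|^2$. Taking expectations gives

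$$\sum_{t\ge t^*}J_t\le\mathbb E\big[\Psi_N(y_{t^*-1})-\langle g,y_{t^*-1}\rangle\big]+C\log(N+1).$$

The function in brackets is $2b_+$-Lipschitz. So (A.12) and (A.13) give

$$\sum_tJ_t\le\Psi_N(\bar y_{t^*-1})-\sum_{t<t^*}\langle\bar d_t,\bar z_t\rangle+C\sqrt N .$$

Now apply Lemma A.4 to the nonrandom sequences over $t<t^*$:

$$\sum_tJ_t\le\frac{\sigma^2}{4\alpha}(1+\log T)-(1-\alpha)\sum_{t<t^*}\|\bar d_t\|^2+C\sqrt N. \tag{A.14}$$

It remains to bound the last two terms. For $t<t^*$ we have $n\ge N$ and

$$\bar d_{t+1}=\Pi\Big(\frac{2\alpha n\,\bar d_t+\bar z_t}{2\alpha(n-1)+1}\Big),$$

so $\|\bar d_{t+1}-\bar d_t\|\le C/N$. Also $\bar d_1=0$, and $\|\bar d_{t^*}\|>b/2$ whenever $N\ge2$. Hence there is a constant $C'$ such that, if $N\ge C'$, at least $N/C'$ periods before $t^*$ have $\|\bar d_t\|\ge b/4$. The last two terms of (A.14) therefore sum to at most a constant, whatever the value of $N$. This proves (A.10). □

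### A.5 Unknown horizon

**Lemma A.5** (Horizon-free lower bound). *Let $\rho>0$. Suppose that a strategy in the scalar game has uniformly bounded $f_t$, and guarantees $\mathcal G_t\le A+\gamma t^{1/3}$ for all $t$ and all $\xi\in\{-1,1\}^t$. Then $\gamma\ge\frac34(3\pi^2/\rho)^{1/3}$.*

*Proof.* We may assume $A\ge0$ and $|f_t|\le\bar f$. Fix $\omega\in(0,\pi/2)$ and put $B=\omega^2/(4\rho)$. Fix also $B'\in(0,B)$ and $\gamma'>\max\{\gamma,0\}$. The function

$$\psi(a)=-\frac1{2\rho}\log\cos(\omega a)$$

is smooth and convex on a closed interval $\mathcal J$ containing $[-1,1]$ in its interior. On $\mathcal J$ it satisfies $\frac12\psi''-\rho(\psi')^2=B$. Let $M=\max_{\mathcal J}\psi$.

*Part 1: One period.* We claim that there is $L_*>0$ with the following property. If

$$L\ge L_*,\qquad |x|\le L,\qquad |f|\le\bar f,\qquad |L'-L|\le(\gamma'^3+B)/L^2,$$

then $(x\pm1-\rho f)/L'\in\mathcal J$, and some $\xi\in\{-1,1\}$ satisfies

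$$\psi\Big(\frac{x+\xi-\rho f}{L'}\Big)-f\xi\ge\psi\Big(\frac xL\Big)+\frac{B'}{L^2}. \tag{A.15}$$

Membership in $\mathcal J$ is clear for large $L$. Put $p=\psi'(x/L)/L$. For large $L$ we can draw $\xi\in\{-1,1\}$ at random with mean $-\rho p$. Replacing $L'$ by $L$ changes the left side of (A.15) by $O(L^{-3})$. By Taylor's theorem, its expectation is

$$\psi(x/L)+p(-\rho p-\rho f)+\rho pf+\frac{\psi''(x/L)}{2L^2}\,\mathbb E(\xi-\rho f)^2+O(L^{-3}).$$

Since $\mathbb E(\xi-\rho f)^2\ge\operatorname{Var}\xi=1-O(L^{-2})$, this is at least $\psi(x/L)+B/L^2-O(L^{-3})$. The claim follows.

*Part 2: A moving barrier.* Choose $t_0\ge1$ so large that, for all $t\ge0$,

$$F_t:=\gamma'(t+t_0)^{1/3}\ge A+\gamma t^{1/3}+M+L_* .$$

Define $I_0=0$, $L_t=F_t-I_t$ and $I_{t+1}=I_t+B'/L_t^2$. We show by induction that nature can maintain

$$L_t\ge|X_t|+L_*,\qquad \psi(X_t/L_t)-\sum_{k\le t}f_k\xi_k\ge I_t. \tag{A.16}$$

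Both inequalities hold at $t=0$. Suppose they hold at $t$. Then

$$0\le F_{t+1}-F_t\le\frac{\gamma'^3}{3F_t^2}\le\frac{\gamma'^3}{L_t^2},$$

so Part 1 applies with $L=L_t$ and $L'=L_{t+1}$. It yields $\xi_{t+1}$ for which the second inequality in (A.16) holds at $t+1$. The assumed guarantee then gives

$$|X_{t+1}|=\mathcal G_{t+1}+\sum_{k\le t+1}f_k\xi_k\le A+\gamma(t+1)^{1/3}+M-I_{t+1}\le L_{t+1}-L_* .$$

This is the first inequality.

*Part 3: The constant.* We have obtained a positive sequence with

$$L_t+B'\sum_{k<t}L_k^{-2}=\gamma'(t+t_0)^{1/3}\qquad\text{for all }t.$$

Let $l=\limsup_tL_tt^{-1/3}\le\gamma'$. For every $l'>l$, we have $\liminf_tt^{-1/3}\sum_{k<t}L_k^{-2}\ge3/l'^2$. Hence $\gamma'\ge l+3B'/l'^2$. It follows that $l>0$ and

$$\gamma'\ge l+\frac{3B'}{l^2}\ge\frac32(6B')^{1/3}.$$

Let $B'\uparrow B$, $\omega\uparrow\pi/2$ and $\gamma'\downarrow\max\{\gamma,0\}$. The right side tends to $\frac34(3\pi^2/\rho)^{1/3}$, which proves the lemma. □

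**Proof of Theorem 5.1.** *Lower bound.* Suppose a rule satisfies $\sup_sR_t\le tv+A+\gamma t^{1/3}$ for all $t$. Apply Lemma 2.1(b), and then Lemma 4.1(b) with $b=b_-$. This gives a bounded scalar strategy with $\rho=b_-/\sigma$ and $b_-\sigma\,\mathcal G_t\le A+\gamma t^{1/3}$. By Lemma A.5,

$$\gamma\ge b_-\sigma\cdot\frac34\Big(\frac{3\pi^2\sigma}{b_-}\Big)^{1/3}=\gamma(b_-).$$

*Upper bound.* Let $\Theta_t(y)=\max_{g\in\mathcal C}\{\langle g,y\rangle-P_t(\|g\|)\}$. We first show that the rule (5.1) satisfies

$$\Theta_t(y_t)-\langle d_t,z_t\rangle\le\Theta_t(y_{t-1})+\eta_t^2. \tag{A.17}$$

Drop the subscript $t$ and write $y=y_{t-1}$. The function

$$P''(a)=\frac{(1+\epsilon)\sigma^2}{2(a^2+\eta^2)}+\frac{11}\epsilon$$

decreases on $[0,\infty)$, so $P'(a)/a\ge P''(a)$. Every eigenvalue of the Hessian of $g\mapsto P(\|g\|)$ is therefore at least $P''(\|g\|)$.

Fix $g\in\mathcal C$, and put $a=\|g-d\|$ and $p=(\|d\|^2+\eta^2)^{1/2}$. Along the segment from $d$ to $g$, these eigenvalues are at least

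$$P''(\|d\|+a)\ge\frac{(1+\epsilon)\sigma^2}{2(p+a)^2}+\frac{11}\epsilon .$$

Since $d$ is the maximizer in $\Theta(y)$, it follows that

$$\begin{aligned}
&\langle g,y+z-d\rangle-P(\|g\|)-\langle d,z\rangle\\
&\quad=\big[\langle g,y\rangle-P(\|g\|)\big]+\langle g-d,z-d\rangle-\|d\|^2\\
&\quad\le\Theta(y)-\frac{(1+\epsilon)\sigma^2a^2}{4(p+a)^2}-\frac{11a^2}{2\epsilon}+a(\sigma+p)-\|d\|^2 .
\end{aligned}$$

The arithmetic–geometric mean inequality gives

$$a\sigma-\frac{(1+\epsilon)\sigma^2a^2}{4(p+a)^2}\le\frac{(p+a)^2}{1+\epsilon}.$$

Using it again, together with $\epsilon\le1$,

$$\frac{(p+a)^2}{1+\epsilon}+ap\le\frac{p^2}{1+\epsilon}+3ap+a^2\le p^2+\Big(\frac{9(1+\epsilon)}{4\epsilon}+1\Big)a^2\le p^2+\frac{11a^2}{2\epsilon}.$$

So the expression above is at most $\Theta(y)+p^2-\|d\|^2=\Theta(y)+\eta^2$. Maximizing over $g$ proves (A.17).

The penalty $P_t$ increases with $t$, because $(1+\epsilon_t)/\eta_t$, $1/\eta_t$ and $1/\epsilon_t$ all do. Thus $\Theta_{t+1}\le\Theta_t$, and $\Theta_1(0)=0$. Summing (A.17) and using (4.3),

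$$\mathcal E_t\le P_t(b_+)+\sum_{k\le t}\eta_k^2\le\frac{\pi\sigma^2b_+}{4\eta_1}\big(t^{1/3}+t^{1/6}\big)+\frac{11b_+^2}2t^{1/6}+3\eta_1^2t^{1/3}.$$

Since $\eta_1^3=\pi\sigma^2b_+/24$, the coefficient of $t^{1/3}$ is $9\eta_1^2=\gamma(b_+)$. Lemma 2.1(a) transfers this bound to the original problem.

For $K=2$, we have $b_-^2=b_+^2=H/4$ and $\sigma^2=c^2/H$. Both bounds then equal $\frac38(6\pi^2c^4/H)^{1/3}$. □
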